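# One Shuffler Reduces Poisoning to Lying: Multi-Attribute Histogram Estimation against $N^{1-o(1)}$ Byzantine Users

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the shuffle model, Byzantine users can hide forged messages among honest ones. When each of $N$ users holds $d$ attributes, forging can be about $\sqrt d$ times more harmful than lying about one's input, for every single-message protocol and every linear analyzer. A known remedy is a separate rate-limited shuffler for each attribute. We show that one shuffler suffices, even though it limits only each user's total number of messages.

For $d$ and the attribute domain polynomial in $N$, we give a one-round protocol with $dN^{o(1)}$ messages per user and no computational assumptions. If half of the users are honest, it reveals only the $d$ per-attribute histograms, up to a small statistical error. Up to a threshold of $N^{1-o(1)}$, any $t$ Byzantine users leave each histogram ambiguous by only $(1+o(1))t$ records, even if they see all honest messages. This is the ambiguity that $t$ liars create for a trusted curator.

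For binary attributes, $\epsilon\le1$, polynomially small $\delta\le 1/(Nd)$ and $N\gg d\log^2(1/\delta)/\epsilon^2$, we obtain $(\epsilon,\delta)$-differentially private estimates with maximum error $(1+o(1))\frac{t}{2N}+\tilde O\big(\frac{\sqrt d}{\epsilon N}\big)$. The first term is optimal including its constant, and the second up to logarithms. The sharp constant uses exhaustive search and knowledge of $t$. A polynomial-time analyzer achieves $O(t/N)$ without either. Tolerating a constant fraction of Byzantine users remains open.

## 1 INTRODUCTION

The shuffle model [8, 12] replaces the trusted curator of differential privacy (DP) by an anonymous channel. With honest users, it often matches the curator's accuracy. Anonymity, however, also protects attackers. Wang, Ye, Hu, Huang and Meng [24] distinguish two harms that colluding Byzantine users cause in histogram estimation.

- **Privacy damage.** They withhold the randomness on which other users rely.
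- **Utility damage.** They forge messages that cannot be traced to a sender.

The defense in [24] treats the smoothness of the histogram as redundancy: a damaging attack tends to break smoothness and thereby exposes itself. This depends on the data, and the same paper exhibits attacks that preserve smoothness. A trusted curator needs no such assumption, because its users can do nothing worse than lie. Can a shuffler offer the same guarantee?

With one value per user, each bin can be protected up to a constant factor [13]. The difficulty begins when users hold many attributes. An honest user spreads its messages over all $d$ attributes, while an attacker spends its whole allowance on one. Asi et al. [1] prove a polynomial loss of this kind for analyzers that sum the messages. They avoid it by using many separately rate-limited shufflers, and suggest that one shuffler may be inadequate when robustness matters.

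In this paper, we recover the curator's guarantee with one shuffler by making the *messages* smooth, whatever the data. Each user sends points of a random low-degree curve, so the moments of the shuffled messages are low-degree polynomials. To change even one attribute while preserving this property, an attacker must spend almost as many messages as a complete new user would send.

Our contributions are as follows. Here $d$, the attribute domain and $1/\delta$ are polynomial in $N$, and the shuffler enforces one overall message limit per user.

- We emulate $d$ shufflers with one (Theorem 5). With an honest half, the transcript reveals only the per-attribute histograms. Up to a threshold of $N^{1-o(1)}$ attackers, each attacker is worth $1+o(1)$ records per histogram, or $O(1)$ records under polynomial-time decoding.
- For binary attributes and $N\gg d\log^2(1/\delta)/\epsilon^2$, we obtain central-model accuracy up to logarithms together with the optimal poisoning term, up to the same threshold (Theorem 6).
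- We show that single-message protocols and linear analyzers have error $\Omega(\min\{1,\alpha\sqrt{d/\log N}\})$ under a Byzantine proportion $\alpha$ (Theorem 4). They break down at $\alpha=\tilde O(d^{-1/2})$, whereas our protocol tolerates $\alpha=d^{-o(1)}$ when $d=N^{\Omega(1)}$.

Section 2 defines the problem and Section 3 the threat model. Section 4 states the main results, and Sections 5 and 6 construct the protocol. Section 7 discusses its scope, Section 8 reviews related work, and Section 9 concludes. All proofs are in the appendix.

## 2 PRELIMINARIES AND PROBLEM DEFINITION

**Table 1: Notations**

| Symbol | Description |
|---|---|
| $N,\ t,\ \alpha$ | number of users, number of Byzantine users, $\alpha=t/N$ |
| $d,\ \mathcal X$ | number of attributes, domain of each attribute |
| $\ell$ | message limit per user |
| $h_j$ | histogram (vector of counts) of attribute $j$ |
| $\lambda,\ \Lambda$ | security parameter, overhead factor |
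| $\mathrm{wt}(\cdot)$ | number of nonzero entries |

### 2.1 Differential Privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$ for all events $E$ and all datasets $X,X'$ that differ in one user's record. We use two published results.

**Theorem 1 (Privacy Amplification [3]).** *Each of $n$ users replaces its bit by a uniform bit with probability $\gamma<1$. For $\epsilon_0\le1$, the resulting histogram is $(\epsilon_0,\delta_0)$-DP if*
$$\gamma\ge\max\Big\{\frac{28\ln(2/\delta_0)}{(n-1)\epsilon_0^2},\ \frac{54}{(n-1)\epsilon_0}\Big\}.$$

**Theorem 2 (Advanced Composition [15]).** *For every $\delta'>0$, the composition of $d$ mechanisms that are $(\epsilon_0,\delta_0)$-DP is $\big(\epsilon_0\sqrt{2d\ln(1/\delta')}+d\epsilon_0(e^{\epsilon_0}-1),\ d\delta_0+\delta'\big)$-DP.*

### 2.2 The Shuffle Model

Every user applies the same randomizer to its record, with private coins, and sends at most $\ell$ messages from a finite alphabet. The analyzer receives the multiset of all messages, called the *transcript*. The shuffler enforces the limit $\ell$ and never inspects a message. This is the single-shuffler model of [1]. Some limit is necessary, since otherwise one attacker could imitate the entire population.

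The *distance* between two transcripts is the number of insertions and deletions needed to turn one into the other.

**Definition 1 (Robust Privacy, following [2]).** *A protocol is robustly $(\epsilon,\delta)$-DP if the transcript of every set of at least $N/2$ honest users is $(\epsilon,\delta)$-DP.*

This protects honest users even when the analyzer colludes with all the others.

### 2.3 Problem Definition

User $i$ holds $x_i\in\mathcal X^d$. For private estimation we take $\mathcal X=\{0,1\}$, so a user may belong to any subset of $d$ bins. This covers marginals and arbitrary collections of $d$ counting queries.

Let $f_j$ be the fraction of honest users with $x_{ij}=1$. We write $\mathrm{Err}_t$ for the supremum of $\mathbb E\max_j|\hat f_j-f_j|$ over all datasets, all sets of $t$ Byzantine users, and all attacks.

## 3 THREAT MODEL

### 3.1 Attackers' Capabilities

The Byzantine set is fixed before the execution. Its members collude and are computationally unbounded. When attacking accuracy, they may see all honest records, coins and messages before sending up to $t\ell$ messages of their choice.

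### 3.2 Attackers' Goals and Attacks

The first attack only lies, and it sets the benchmark.

**Theorem 3 (Lying Attack).** *For $t\le N/2$, every protocol has $\mathrm{Err}_t\ge\frac{t}{2(N-t)}$. So does a trusted curator with no privacy constraint.*

The second attack adapts the manipulation attacks of [1, 11]. Call an analyzer *linear* if it outputs $g_0+\sum_y g(y)$, summed over the received messages, for a fixed vector $g_0$ and a fixed vector-valued function $g$.

**Theorem 4 (Forging Attack).** *Let $\epsilon\le1$, $\delta\le1/(Nd)$ and $1\le t\le N/2$. If an $(\epsilon,\delta)$-DP shuffle protocol has $\ell=1$ or a linear analyzer, then*
$$\mathrm{Err}_t=\Omega\big(\min\{1,\ \alpha\sqrt{d/\ln N}\}\big).$$

In particular, no rectification of single-message reports closes the gap on worst-case data.

## 4 DEFENSE FRAMEWORK

### 4.1 Emulating One Shuffler per Attribute

Fix an integer $\lambda\ge C_0\ln(2Nd|\mathcal X|)$ and put
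$$r=\Big\lceil\lambda\exp\big(\sqrt{\ln N\,\ln\lambda}\big)\Big\rceil,\qquad \Lambda=r^{C}.\tag{1}$$
Here $C$ and $C_0$ are sufficiently large absolute constants, and $C_0$ is chosen last. If $\lambda=N^{o(1)}$, then $\Lambda=N^{o(1)}$. Since $\ln r=O(\sqrt{\lambda\ln\lambda})$, every quantity of size $(Nd|\mathcal X|r)^{O(1)}$ occurring below is at most $2^{\lambda/2}$.

An *execution* is a set of at most $N$ users following the protocol, together with their inputs and coins.

**Theorem 5 (Emulation).** *Suppose $N\ge\Lambda$. There is a randomizer for $\mathcal X^d$ that sends at most $\ell\le d\Lambda$ messages of $O(\log(Nd\lambda))$ bits. There is also a class of executions, called regular, such that for any inputs the execution is regular with probability at least $1-N^{-2}$. They satisfy the following for all $0\le b\le N/\Lambda$.*

*(a) **Privacy.** The transcript of any set of at least $N/2$ honest users is within total variation distance $2^{-\lambda}$ of a distribution that depends only on their histograms $h_1,\dots,h_d$.*

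*(b) **Sharp robustness.** If two regular executions have transcripts at distance at most $b\ell$, their histograms satisfy*
$$\max_j\|h_j-h'_j\|_1\le(1+6/\lambda)\,b.$$

*(c) **Efficient rectification.** Given any multiset within distance $b\ell$ of the transcript of a regular execution, an algorithm outputs histograms with $\max_j\|\hat h_j-h_j\|_1\le400\,b$. It runs in time $\mathrm{poly}(N,d,|\mathcal X|,\lambda)$ and does not need to know $b$.*

The constant $1$ in (b) is optimal, since removing $b$ users changes every histogram by $b$. Part (c) says that $t$ attackers can cause only $O(t)$ insertions or deletions in each of the $d$ emulated shufflers.

### 4.2 Private Histogram Estimation

Let $L=\ln(1/\delta)$, $\lambda=\lceil3C_0L\rceil$ and $\gamma=C_2dL^2/(\epsilon^2N)$, where $C_2$ is a large absolute constant.

**Algorithm 1: Byzantine-robust estimation**

1. *User.* Replace each bit independently by a uniform bit with probability $\gamma$. Apply the randomizer of Theorem 5.
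2. *Efficient analyzer.* Apply Theorem 5(c), and set $y_j=\hat h_j(1)/N$.
3. *Sharp analyzer (instead of step 2).* Enumerate the regular executions of $N-t$ users whose transcript is obtained from the received one by deleting at most $t\ell$ messages. Let $y_j$ be the midpoint of the range of their values $h_j(1)/(N-t)$, or $0$ if there are none.
4. Output $\hat f_j=(y_j-\gamma/2)/(1-\gamma)$, clipped to $[0,1]$.

**Theorem 6 (Privacy and Utility Guarantee).** *Let $\epsilon\le1$, $0<\delta\le1/(Nd)$, $\gamma\le1/2$ and $N\ge\Lambda$. Algorithm 1 is robustly $(\epsilon,\delta)$-DP. For every $t\le N/(2\Lambda)$, the sharp analyzer has*
$$\mathrm{Err}_t\le\frac{1+6/\lambda}{1-\gamma}\cdot\frac{t}{2(N-t)}+O\Big(\frac{\sqrt d\,L^{3/2}}{\epsilon N}\Big).\tag{2}$$
*The efficient analyzer satisfies the same bound with first term $O(t/N)$.*

When $N\to\infty$ and $\gamma\to0$, the first term matches Theorem 3. The second is within logarithmic factors of the optimal central-model error [9].

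## 5 STA: A BASELINE PROTOCOL

Our building block is *smooth table aggregation* (STA). Let $D=d\lambda^2$. User $i$ holds labels $\tau_{i1},\dots,\tau_{iD}\in[q]$, where $2\le q\le40\lambda N$. The analyzer should learn the $D$ *tables*
$$n_j(\tau)=|\{i:\tau_{ij}=\tau\}|\bmod p$$
and nothing else. The protocol $\mathrm{STA}(q,M)$ runs $M\le\Lambda$ copies on the same labels. Each message names its copy.

### 5.1 Parameters and Messages

Choose a prime $p\in[2r\lambda^3,4r\lambda^3]$ and set
$$s=\lceil\log_rq\rceil,\quad \Delta_1=2r\lambda^2,\quad \Delta_2=4r\lambda D,\quad k=\lambda\Delta_2,\quad P=kp.$$
Then $\Delta_1\le p/\lambda$ and $s\le3+\sqrt{\ln N/\ln\lambda}\le\lambda$. Hence $\lambda^s\le r^3$, and
$$p^s\le r^s\lambda^{4s}\le r^{13}q.\tag{3}$$

Let $\mathbb F=\mathbb F_p$, and let $\mathbb K=\mathbb F(\theta)$ be its extension of degree $\lambda$. Every $v\in\mathbb K$ equals $\tilde v(\theta)$ for a unique $\tilde v\in\mathbb F[z]$ of degree less than $\lambda$. For $w\in\mathbb F$, write $v\langle w\rangle=\tilde v(w)$. This map is $\mathbb F$-linear in $v$, and we apply it to vectors coordinatewise.

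Fix distinct points $a_1,\dots,a_D\in\mathbb K$ and a set $U$ of $k$ further points of $\mathbb K$. Identify $[q]$ with a subset of the grid $\{0,\dots,r-1\}^s\subset\mathbb F^s$.

Messages are addressed to *cells* $(u,w,y)\in U\times\mathbb F\times\mathbb F^s$, and have two distinguishable types.

- A *token* has value $1$.
- A *share* has a value in $\mathbb F$. To *deposit* $v$ in a cell, a user sends $\kappa=6\lambda$ shares, uniform subject to summing to $v$.

For each copy, the analyzer forms the array $S$ whose entry at a cell is the sum in $\mathbb F$ of all values sent there. Inserting or deleting one message changes at most one entry.

### 5.2 Smooth Arrays

For $\omega\in\{0,\dots,2r-2\}^s$, define the moment $m_\omega(u,w)=\sum_yy^\omega S(u,w,y)$.

**Definition 2 (Smooth Array).** *An array $S$ is smooth if the following hold for every $\omega$.*

1. *For each $u\in U$, the map $w\mapsto m_\omega(u,w)$ is a polynomial $R_{u,\omega}\in\mathbb F[z]$ of degree at most $\Delta_1$.*
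2. *The map $u\mapsto R_{u,\omega}(\theta)$ is a polynomial $Q_\omega\in\mathbb K[z]$ of degree at most $\Delta_2$.*

These polynomials are unique. The *content* of a smooth array is the list $(Q_\omega(a_j))_{\omega,j}$. Smooth arrays form an $\mathbb F$-vector space on which the content is linear. Let $\mathcal V_0$ be the subspace with zero content.

### 5.3 The Randomizer

Set $\eta=1/(50r\lambda^2p)$, $W=2\lambda/\eta$ and $J=\lceil4\lambda Mp^s/N\rceil$. Let $\nu$ be the distribution on $\mathbb Z$ with $\nu(z)\propto e^{-\eta|z-W|}$.

**Algorithm 2: The randomizer of $\mathrm{STA}(q,M)$**

*Data.* In each copy, draw a fresh $g\in\mathbb K[z]^s$ of degree less than $2D$, uniformly subject to $g(a_j)=\tau_{ij}$ for all $j$. For every $(u,w)$, send a token to $(u,w,g(u)\langle w\rangle)$.

*Masking.* Choose $J$ independent uniform *jobs*. A job is a pair consisting of a copy and a point $y\in\mathbb F^s$. For each job, do the following in that copy with fresh coins.

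1. **Padding.** For each $(u,w)$, draw $Z\sim\nu$ and clip it to $[0,2W]$. Send $Z$ tokens to $(u,w,y)$ and deposit $-Z$ there.
2. **Line masks.** For each $(u,w)$ and each axis-parallel line through $y$, draw $v\in\mathbb F^{\mathbb F}$ uniformly subject to $\sum_zz^av(z)=0$ for $0\le a\le2r-2$. Deposit its entries along that line.
3. **Inner masks.** For each $u$, draw $G\in\mathbb F[z]$ uniformly subject to $\deg G\le\Delta_1$ and $G(\theta)=0$. Deposit $G(w)$ in $(u,w,y)$ for each $w$.
4. **Outer mask.** Draw $G\in\mathbb K[z]$ uniformly subject to $\deg G\le\Delta_2$ and $G(a_j)=0$ for all $j$. Deposit $G(u)\langle w\rangle$ in $(u,w,y)$ for each $(u,w)$.

Deposits are made even when their value is zero. A job uses at most $P(2W+\kappa(sp+3))$ messages. By (3), there is an absolute constant $C_1$, independent of $C$, such that each user sends at most
$$MP+r^{C_1}P\,(1+Mq/N)\tag{4}$$
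messages.

**Theorem 7 (Privacy of STA).** *The transcript of $n$ users, $N/2\le n\le N$, is within total variation distance $2^{-\lambda-1}$ of a distribution depending only on $n$ and the tables $n_1,\dots,n_D$.*

**Theorem 8 (Robustness of STA).** *Fix a copy.*

*(a) If two executions have arrays $S,S'$ and tables $n_j,n'_j$, then for every $j$,*
$$\mathrm{wt}(S-S')\ge(1-1/\lambda)^2P\cdot\mathrm{wt}(n_j-n'_j).$$

*(b) Given an array that differs from $S$ in at most $E$ cells, one can compute in polynomial time, without knowing $E$, an estimate of each table with at most $128E/P$ wrong entries.*

Part (a) is the central fact. Changing one entry of *one* table costs about $P$ messages, which is what an honest user pays to contribute to *all* $D$ tables. The costs for different entries of a table add up.

## 6 STA*: AN OPTIMIZED PROTOCOL

### 6.1 Design Rationale

Tables with $q>N$ entries are large enough to identify all the users' values. By (4), however, masking then dominates the message limit, so an attacker is worth up to $r^{O(1)}$ users. With much smaller tables, masking is negligible, but the tables no longer determine the histogram.

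STA* uses both sizes. Large tables give a rough estimate. Small tables, repeated until they occupy almost all of the message limit, serve as checksums that correct it.

### 6.2 Detection and Rebuilding

Let $\mathcal O=\mathcal X\times[dN^4]$ and $m=\lambda^2$. An element of $\mathcal O$ is an *item*: an attribute value with a nonce. A function *isolates* $o\in A$ if no other element of $A$ has the same image.

**Lemma 9 (Isolation).** *For every integer $c\ge1$ there are functions $H_1,\dots,H_m:\mathcal O\to[8\lambda c]$ with the following property. For every $A\subseteq\mathcal O$ with $|A|\le c$, there are at least $(1-2/\lambda)m|A|$ pairs $(o,a)$ such that $H_a$ isolates $o\in A$.*

We call $c$ the *capacity*. Uniformly random functions have this property with high probability. They are fixed in the protocol's description, and privacy does not depend on their choice.

The $a$-th table of a set $A$ counts the values $H_a(o)$, $o\in A$, modulo $p$. Given $M$ estimates of each of the $m$ tables, define the *mismatch* of a set as the number of estimated entries that disagree with its tables. The procedure REBUILD repeatedly inserts or deletes one item, as long as doing so lowers the mismatch.

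**Lemma 10 (Rebuilding).** *Suppose that the estimates of the tables of $A$ contain at most $\bar EMm$ wrong entries in total. If the starting set $A_0$ satisfies $2(|A_0\triangle A|+2\bar E)\le c$, then REBUILD returns a set $\hat A$ with $|\hat A\triangle A|\le3\bar E$.*

### 6.3 The Protocol

Set $M=r^{C_1+3}$ and use two levels, each with its own functions from Lemma 9.

- The *coarse level* has capacity $c_1=5N$ and runs $\mathrm{STA}(8\lambda c_1,1)$.
- The *fine level* has capacity $c_2=\lfloor N/(8\lambda r^{C_1+2})\rfloor$ and runs $\mathrm{STA}(8\lambda c_2,M)$.

Both levels use the same $p$, $k$ and $P$. Messages name their level.

**Algorithm 3: STA\***

1. *User $i$.* For each $j\in[d]$, attach an independent uniform nonce to $x_{ij}$, obtaining an item $o_{ij}$. At each level, submit the $D=dm$ labels $H_a(o_{ij})$.
2. *Analyzer.* Estimate the tables in every copy by Theorem 8(b).
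3. For each attribute, run REBUILD on the coarse estimates, starting from the empty set. Then run it on the fine estimates, starting from that result.
4. Discard the nonces and output the histograms.

An execution is *regular* if, for each attribute, its users' items are distinct. Appendix A.6 shows that this protocol satisfies Theorem 5.

## 7 COMPARISON AND LIMITATIONS

For an example, let $N=d^2$, $\epsilon=1$, $\delta=N^{-2}$ and $\alpha=N^{-0.01}$.

| Method | Worst-case error |
|---|---|
| Any single-message protocol | $\Omega(1)$ |
| Any protocol with a linear analyzer | $\Omega(1)$ |
| Algorithm 1, efficient analyzer | $O(\alpha)$ |
| Algorithm 1, sharp analyzer | $(1+o(1))\,\alpha/2$ |
| Trusted curator without privacy | at least $\alpha/2$ |

The results have three limitations. First, privacy tolerates half of the users being Byzantine, but accuracy is proved only for a proportion of order $1/\Lambda$, which tends to zero. Second, we attain the sharp constant only by exhaustive search. Third, the exponent $C$ in (1) is large, so the protocol is not practical at present population sizes.

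## 8 RELATED WORK

Cheu, Smith and Ullman [11] showed that forging is inherently stronger than lying under local DP. In the shuffle model, Balcer et al. [2] studied privacy when users withhold their noise. Wang et al. [24] and Li et al. [20] reduce utility damage by smoothing. Cheu and Zhilyaev [13] obtain constant per-bin influence with one value per user. Siyi Wang et al. [25] give a general defense using a hierarchy of shufflers, aimed at polylogarithmically many attackers. Murakami et al. [21] let the shuffler sample and add noise.

The closest work is Asi et al. [1], who contrast one shuffler with many. Their robustness lower bound concerns summing analyzers and is consistent with our nonlinear construction.

Secure summation by shuffling is due to Ishai et al. [19] and was refined in [4]. A single forged share destroys its output. Bitansky et al. [7] show that every function can be computed with statistical security in the shuffle model; our concern is accuracy under forged messages. Other routes to secure computation or input validation use a second round [5], several servers [14], or cryptographic proofs [6].

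Our construction borrows several tools:

- packed polynomial sharing [16, 22] and concatenation that preserves multiplication [10];
- additive share mixing, and the idea of sending curve points anonymously, from [19];
- noise that cancels in the aggregate, as in [17];
- counting zeros of a determinant with multiplicity, as in [18];
- the Welch–Berlekamp method [26], which we adapt to low-rank errors;
- expander-based error reduction [23], of which Lemmas 9 and 10 are standard forms.

To our knowledge, the masked encoding with its rank bound, and the two-level emulation built on it, are new.

## 9 CONCLUSION

With one rate-limited shuffler and one round, poisoning multi-attribute histograms can be made asymptotically no stronger than lying, for $N^{1-o(1)}$ Byzantine users and polynomially many attributes. The redundancy needed for rectification can be supplied by the protocol, with no assumption on the data. The main open question is whether a constant proportion of Byzantine users can be tolerated when $N$ is polynomial in $d$.

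## REFERENCES

[1] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, and S. Zhou. 2024. Private Vector Mean Estimation in the Shuffle Model: Optimal Rates Require Many Messages. arXiv:2404.10201.

[2] V. Balcer, A. Cheu, M. Joseph, and J. Mao. 2021. Connecting Robust Shuffle Privacy and Pan-Privacy. In *SODA*.

[3] B. Balle, J. Bell, A. Gascón, and K. Nissim. 2019. The Privacy Blanket of the Shuffle Model. In *CRYPTO*.

[4] B. Balle, J. Bell, A. Gascón, and K. Nissim. 2020. Private Summation in the Multi-Message Shuffle Model. In *CCS*.

[5] A. Beimel, I. Haitner, K. Nissim, and U. Stemmer. 2020. On the Round Complexity of the Shuffle Model. In *TCC*.

[6] J. Bell et al. 2023. ACORN: Input Validation for Secure Aggregation. In *USENIX Security*.

[7] N. Bitansky, S. Erabelli, R. Garg, and Y. Ishai. 2025. Shuffling is Universal: Statistical Additive Randomized Encodings for All Functions. IACR ePrint 2025/1442.

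[8] A. Bittau et al. 2017. Prochlo: Strong Privacy for Analytics in the Crowd. In *SOSP*.

[9] M. Bun, J. Ullman, and S. Vadhan. 2014. Fingerprinting Codes and the Price of Approximate Differential Privacy. In *STOC*.

[10] I. Cascudo, H. Chen, R. Cramer, and C. Xing. 2009. Asymptotically Good Ideal Linear Secret Sharing with Strong Multiplication over Any Fixed Finite Field. In *CRYPTO*.

[11] A. Cheu, A. Smith, and J. Ullman. 2021. Manipulation Attacks in Local Differential Privacy. In *IEEE S&P*.

[12] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev. 2019. Distributed Differential Privacy via Shuffling. In *EUROCRYPT*.

[13] A. Cheu and M. Zhilyaev. 2022. Differentially Private Histograms in the Shuffle Model from Fake Users. In *IEEE S&P*.

[14] H. Corrigan-Gibbs and D. Boneh. 2017. Prio: Private, Robust, and Scalable Computation of Aggregate Statistics. In *NSDI*.

[15] C. Dwork, G. Rothblum, and S. Vadhan. 2010. Boosting and Differential Privacy. In *FOCS*.

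[16] M. Franklin and M. Yung. 1992. Communication Complexity of Secure Computation. In *STOC*.

[17] B. Ghazi, R. Kumar, P. Manurangsi, and R. Pagh. 2020. Private Counting from Anonymous Messages: Near-Optimal Accuracy with Vanishing Communication Overhead. In *ICML*.

[18] V. Guruswami and S. Kopparty. 2016. Explicit Subspace Designs. *Combinatorica* 36.

[19] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. 2006. Cryptography from Anonymity. In *FOCS*.

[20] X. Li et al. 2026. Robust Single-message Shuffle Differential Privacy Protocol for Accurate Distribution Estimation. arXiv:2603.05073.

[21] T. Murakami, Y. Sei, and R. Eriguchi. 2025. Augmented Shuffle Protocols for Accurate and Robust Frequency Estimation under Differential Privacy. In *IEEE S&P*.

[22] A. Shamir. 1979. How to Share a Secret. *Commun. ACM* 22.

[23] D. Spielman. 1996. Linear-Time Encodable and Decodable Error-Correcting Codes. *IEEE Trans. Inf. Theory* 42.

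[24] L. Wang, Q. Ye, H. Hu, K. Huang, and X. Meng. 2023. Byzantine-robust Histogram Estimation in the Shuffle Model. Manuscript.

[25] S. Wang et al. 2026. Defense against Poisoning Attacks under Shuffle-DP. *Proc. ACM Manag. Data* 4(1).

[26] L. Welch and E. Berlekamp. 1986. Error Correction for Algebraic Block Codes. US Patent 4,633,470.

## A APPENDIX

### A.1 Proof of Theorem 3

Let $t$ users have first bit $1$, let the others have first bit $0$, and let everyone follow the protocol. If the first group is Byzantine, then $f_1=0$. If $t$ of the others are Byzantine, then $f_1=t/(N-t)$. The output has the same law in both cases, so one of them has expected error at least $t/(2(N-t))$. □

### A.2 Proof of Theorem 4

Pad each user's output to exactly $\ell$ messages with a blank symbol. The padded transcript is a function of the original one. Let $\pi_x$ be the law of a uniformly chosen message of a user holding $x$, and let $\pi$ be its average over $x\in\{0,1\}^d$.

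Give users $2,\dots,N$ uniform inputs and select one uniform message of the transcript. Comparing input $x$ with a uniform input for user 1, privacy gives
$$\pi_x(E)/N\le e\,\pi(E)+\delta\quad\text{for every set }E.$$
For $E=\{y:\pi_x(y)>6N\pi(y)\}$, this implies $\pi_x(E)\le2N\delta$. Also $\pi_x\le2^d\pi$. For uniform $X$ and $Y\sim\pi_X$, it follows that
$$I(X;Y)\le\ln(6N)+2N\delta d\ln2\le\ln(45N).$$

The bits of $X$ are independent, so some $j$ has $I(X_j;Y)\le\ln(45N)/d$. Let $\pi^0,\pi^1$ be the laws of $Y$ given $X_j=0$ and $X_j=1$. By Pinsker's inequality, their total variation distance is at most $\zeta=\sqrt{2\ln(45N)/d}$.

If $\zeta>1/2$, Theorem 3 gives the claim. Otherwise put $n=N-t$ and $K=\min\{n,\lfloor t/(2\zeta)\rfloor\}$. In world 0, every honest user has $j$-th bit $0$. In world 1, exactly $K$ fixed honest users have $j$-th bit $1$. All other bits are uniform. The two values of $f_j$ differ by $K/n$.

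*Linear analyzers.* The attackers send random messages with expected counts $K\ell(\pi^1-\pi^0)_+$ in world 0 and $K\ell(\pi^0-\pi^1)_+$ in world 1. This is feasible because $K\ell\zeta\le t\ell$. The expected message counts then agree in the two worlds, and so does $\mathbb E\hat f_j$. Hence $\mathrm{Err}_t\ge K/(2n)$.

*Single messages.* Couple the honest messages so that the expected number of users with different messages is at most $K\zeta\le t/2$. With probability at least $1/2$, at most $t$ differ. In either world, the attackers sample the other world's messages from this coupling and, if at most $t$ differ, send those. The two transcripts then coincide. Hence $\mathrm{Err}_t\ge K/(4n)$.

Finally, $K\ge\min\{n,t/(4\zeta)\}$. □

### A.3 Proof of Theorem 7

**Step 1: honest arrays are smooth.** For one user's data tokens,
$$m_\omega(u,w)=\prod_{l=1}^s\big(g_l(u)\langle w\rangle\big)^{\omega_l}.$$
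This is a polynomial in $w$ of degree at most $(\lambda-1)s(2r-2)\le\Delta_1$. Its value at $\theta$ is $g(u)^\omega$, which has degree at most $2Ds(2r-2)\le\Delta_2$ in $u$. So the array is smooth, with content $(\tau_{ij}^\omega)_{\omega,j}$.

Padding contributes zero to the array. A line mask has all moments zero. An inner mask at $(u,y)$ has $R_{u,\omega}=y^\omega G$, which vanishes at $\theta$. An outer mask has $Q_\omega=y^\omega G$, which vanishes at every $a_j$. Thus all masks lie in $\mathcal V_0$.

For all coins, therefore, the array of an execution is smooth, with
$$Q_\omega(a_j)=\sum_\tau n_j(\tau)\,\tau^\omega.\tag{5}$$

**Step 2: the masks span $\mathcal V_0$.** Let $V=(z^a)_{0\le a\le2r-2,\ z\in\mathbb F}$. This Vandermonde matrix has full row rank, and so does the moment map $V^{\otimes s}$. Choose $\sigma_{y,\omega}\in\mathbb F$ with $\sum_yy^{\omega'}\sigma_{y,\omega}=\mathbf 1[\omega=\omega']$.

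Take $S\in\mathcal V_0$. Subtract the outer masks with polynomials $G_y=\sum_\omega\sigma_{y,\omega}Q_\omega$. The remainder has all $Q_\omega=0$, so its polynomials $R_{u,\omega}$ vanish at $\theta$. Now subtract the inner masks with $G_{u,y}=\sum_\omega\sigma_{y,\omega}R_{u,\omega}$. At each $(u,w)$, what remains lies in
$$\ker V^{\otimes s}=\sum_{l=1}^s(\mathbb F^p)^{\otimes(l-1)}\otimes\ker V\otimes(\mathbb F^p)^{\otimes(s-l)},$$
which is spanned by line masks.

A sum of independent uniform elements of subspaces is uniform on the sum of those subspaces. Hence performing every job once gives a uniform element of $\mathcal V_0$, independently in each copy.

**Step 3: all jobs are performed.** A given job is missed with probability at most $\exp(-NJ/(2Mp^s))\le e^{-2\lambda}$. Condition on job choices that miss none, and designate one performance of each job. The remaining performances are independent of the labels and of all other messages, so a simulator can add them. It suffices to simulate the data tokens and the designated performances.

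**Step 4: shares reveal only their sum.** We recall the argument of [19]. Consider deposits $v_1,v_2$ in one cell, and order their $2\kappa$ shares randomly. Let $Y$ be uniform in $\mathbb F^{2\kappa}$ subject to having sum $v_1+v_2$. Relative to the law of $Y$, the ordered shares have density
$$p\cdot\Pr_I\Big[\sum_{i\in I}Y_i=v_1\Big],$$
where $I$ is a uniform $\kappa$-subset of $[2\kappa]$.

If $I'\notin\{I,I^c\}$, the vectors $\mathbf 1_I,\mathbf 1_{I'},\mathbf 1$ are linearly independent. So the density has second moment at most $1+2p/\binom{2\kappa}{\kappa}$. By Cauchy–Schwarz and the triangle inequality, replacing $(v_1,v_2)$ by $(v_1+v_2,0)$ changes the law of the shares by at most $\sqrt{2p/2^\kappa}\le2^{-2\lambda}$.

Apply this repeatedly in each cell, where the number of deposits is now fixed. Up to an error of $2^{-2\lambda}$ per deposit, the shares can be generated from their cell sums. Thus each copy can be generated from $(T,S)$, where $T$ is its integer array of token counts, because the shares sum to $S-T$ modulo $p$.

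Given all curves and padding variables, Step 2 shows that $S$ is uniform on the coset of $\mathcal V_0$ with content (5). This coset depends only on the tables. So $S$ is independent of $T$, and its law depends only on the tables.

**Step 5: token counts hide the labels.** In one copy, $T=Z+\sum_i\chi(g_i)$, where $Z$ is the padding array and $\chi(g)$ indicates the data tokens of the curve $g$. Removing the clipping changes the law by at most $e^{-\eta W}=e^{-2\lambda}$ per cell. So let $Z$ have the product law $\bar\nu$ with marginals $\nu$.

Consecutive values of $\nu$ have ratio $e^{\pm\eta}$. For a fixed curve $g$, therefore,
$$\Pr[Z+\chi(g)=z]=\bar\nu(z)\prod_{u\in U}\big(1+\xi_u(z,g(u))\big),\qquad|\xi_u|\le e^{p\eta}-1\le2p\eta.$$
Expand the product over subsets of $U$ and average over $g$. Any $D$ values of $g$ on $U$ are independent and uniform, whatever the labels. So the terms from subsets of size at most $D$ do not depend on the labels.

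Since $2ekp\eta/D=4e/25<1/2$, the other terms have total absolute value at most
$$\sum_{i>D}\binom ki(2p\eta)^i\le\sum_{i>D}\Big(\frac{2ekp\eta}{D}\Big)^i\le2^{-D}.$$
Changing one user's labels thus changes the law of $T$ by at most $2^{-D}\le2^{-2\lambda}$. One user and one copy at a time, replace all labels by a fixed label.

Each error in Steps 3–5 is at most $2^{-2\lambda}$, and there are $(Ndr)^{O(1)}\le2^{\lambda/2}$ of them. Their sum is at most $2^{-\lambda-1}$. □

### A.4 Proof of Theorem 8

**Lemma 11.** *Let $B(z)$ be a square matrix of polynomials over $\mathbb K$ of degree at most $\Delta$. Let $u_1,\dots,u_n,a\in\mathbb K$ be distinct.*

*(i) $\sum_i\operatorname{rank}B(u_i)\ge(n-\Delta)\operatorname{rank}B(a)$.*

*(ii) Suppose $n\ge8$ and $\Delta\le\lfloor n/3\rfloor$. Given matrices $Y_i$ with $\sum_i\operatorname{rank}(Y_i-B(u_i))\le E$, one can compute in polynomial time a matrix $\hat B$ with $\operatorname{rank}(\hat B-B(a))\le8E/n$.*

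*Proof.* (i) Let $\rho=\operatorname{rank}B(a)$, and take a $\rho\times\rho$ submatrix that is nonsingular at $a$. Its determinant is a nonzero polynomial of degree at most $\rho\Delta$. If the submatrix has corank $c_i$ at $u_i$, constant row operations make $c_i$ rows divisible by $z-u_i$. So the determinant vanishes there to order at least $c_i$. Hence $\sum_ic_i\le\rho\Delta$, which proves (i).

(ii) Let $h=\lfloor n/3\rfloor$, and let the matrices have size $\mu\times\mu$. Compute the space $\mathcal L$ of pairs $(v,v')$ of polynomial row vectors satisfying
$$\deg v<h,\qquad\deg v'<2h,\qquad v(u_i)Y_i=v'(u_i)\ \text{ for all }i.$$
Choose pairs $(v_l,v'_l)\in\mathcal L$ such that the vectors $v_l(a)$ form a basis of $\mathcal L_a=\{v(a):(v,v')\in\mathcal L\}$. Output any $\hat B$ with $v_l(a)\hat B=v'_l(a)$ for all $l$.

For the analysis, put $E_i=Y_i-B(u_i)$. Let $\mathcal E$ be the space of row vectors $v$ of degree less than $h$ with $v(u_i)E_i=0$ for all $i$, and let $\mathcal E_a=\{v(a):v\in\mathcal E\}$. Counting constraints gives $\dim\mathcal E\ge\mu h-E$.

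If $v\in\mathcal E$ is divisible by $(z-a)^l$, the quotient also lies in $\mathcal E$, because $a\ne u_i$. Filter $\mathcal E$ by order of vanishing at $a$. Each of the $h$ successive quotients then embeds in $\mathcal E_a$. So $\mathcal E_a$ has codimension at most $E/h$. For $v\in\mathcal E$ we have $(v,vB)\in\mathcal L$, so $\mathcal L_a$ has codimension at most $E/h$ as well.

Similarly, consider column vectors $c$ of degree less than $h$ with $E_ic(u_i)=0$ for all $i$. Their values at $a$ form a space of codimension at most $E/h$. For each such $c$, the polynomial $(v'_l-v_lB)c$ has degree less than $3h\le n$. At $u_i$ it equals $v_l(u_i)E_ic(u_i)=0$. It therefore vanishes identically, and
$$v_l(a)\,(\hat B-B(a))\,c(a)=0.$$
So $\hat B-B(a)$ vanishes as a bilinear form on a product of two spaces of codimension at most $E/h$. Its rank is at most $2E/h\le8E/n$. □

**Lemma 12.** *Given $Y=A+A'$ with $A$ diagonal and $\operatorname{rank}A'\le\rho$, one can estimate the diagonal of $A$ in polynomial time with at most $2\rho$ wrong entries.*

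*Proof.* Start with empty index sets $I,I'$. While there are distinct $i,i'\notin I\cup I'$ such that $Y[I\cup\{i\},I'\cup\{i'\}]$ is nonsingular, add them. The sets stay disjoint, so $Y[I,I']=A'[I,I']$ and $|I|\le\rho$.

For $i,i'\notin I\cup I'$, let
$$\Sigma_{ii'}=Y_{ii'}-Y[i,I']\,Y[I,I']^{-1}\,Y[I,i'].$$
By the stopping rule, $\Sigma$ is diagonal. On these indices, $\Sigma-A$ is a submatrix of the Schur complement of $A'[I,I']$ in $A'$. It is therefore diagonal with rank at most $\rho-|I|$.

Output $\Sigma_{ii}$ outside $I\cup I'$, and zero inside. At most $2|I|+\rho-|I|\le2\rho$ entries are wrong. □

*Proof of Theorem 8.* For each grid point $\tau\in\{0,\dots,r-1\}^s$, let $\psi_\tau$ be the Lagrange polynomial of degree less than $r$ in each variable that equals $1$ at $\tau$ and $0$ on the rest of the grid. Let $\psi(y)$ be the column vector $(\psi_\tau(y))_\tau$. For any array $S$, define
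$$B_S(u,w)=\sum_yS(u,w,y)\,\psi(y)\psi(y)^{\mathsf T}.$$
Each cell contributes rank at most one, so
$$\sum_{u,w}\operatorname{rank}B_S(u,w)\le\mathrm{wt}(S).\tag{6}$$

Every entry of $B_S$ is a fixed $\mathbb F$-linear combination of the moments $m_\omega$. Let $S$ be the array of an execution. By smoothness, there are polynomial matrices $B_u(z)$ of degree at most $\Delta_1$ and $B(z)$ of degree at most $\Delta_2$ with
$$B_u(w)=B_S(u,w),\qquad B(u)=B_u(\theta).$$
By (5),
$$B(a_j)=\sum_\tau n_j(\tau)\,\psi(\tau)\psi(\tau)^{\mathsf T}=\operatorname{diag}(n_j),$$
where $n_j$ is extended by zeros to the whole grid.

(a) These identities are linear, so they apply to $S-S'$. Use (6) and then Lemma 11(i) twice:
$$\mathrm{wt}(S-S')\ge(p-\Delta_1)\sum_u\operatorname{rank}B(u)\ge(p-\Delta_1)(k-\Delta_2)\,\mathrm{wt}(n_j-n'_j).$$
The claim follows from $\Delta_1\le p/\lambda$ and $\Delta_2=k/\lambda$.

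(b) Let the given array $\tilde S$ have $E_u$ wrong cells with first coordinate $u$. By Lemma 11(ii), the matrices $B_{\tilde S}(u,w)$, $w\in\mathbb F$, give an estimate of $B(u)$ with rank error at most $8E_u/p$. A second application, over $U$, gives an estimate of each $B(a_j)$ with rank error at most $64E/P$. Lemma 12 completes the proof. □

### A.5 Proofs of Lemmas 9 and 10

*Lemma 9.* Choose the functions uniformly. For a set $A$ of size $i\le c$, expose its $mi$ hash values one by one. Each repeats an earlier value of the same function with conditional probability at most $1/(8\lambda)$. The probability of at least $\lambda i=mi/\lambda$ repeats is at most
$$\binom{mi}{\lambda i}(8\lambda)^{-\lambda i}\le(e/8)^{\lambda i}\le e^{-\lambda i}.$$
Since $|\mathcal O|\le2^{\lambda/2}$, a union bound over all nonempty $A$ has sum less than $1$. The number of non-isolated pairs is at most twice the number of repeats. □

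*Lemma 10.* Let $\Gamma$ be the symmetric difference between the current set and $A$. Call a triple (item of $\Gamma$, hash function, copy) *good* if the function isolates the item in $\Gamma$ and the corresponding estimated entry is correct. While $|\Gamma|\le c$, Lemma 9 gives at least $Mm(0.9|\Gamma|-\bar E)$ good triples.

Distinct good triples mark distinct entries. At each one, the current table differs from the estimate by $\pm1$. So the mismatch is at least the number of good triples.

The mismatch starts at no more than $Mm(|A_0\triangle A|+\bar E)$ and only decreases. Each step changes $|\Gamma|$ by one. If $|\Gamma|$ ever reached $c$, we would have $0.9c\le|A_0\triangle A|+2\bar E\le c/2$, a contradiction.

Toggling an item of $\Gamma$ changes $Mm$ entries and repairs all of its good ones. At termination, each item therefore has at most $Mm/2$ good triples. Thus $0.9|\Gamma|-\bar E\le|\Gamma|/2$, and $|\Gamma|\le3\bar E$. □

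### A.6 Proof of Theorem 5

*Parameters.* Take $C\ge2C_1+8$. Since $N\ge\Lambda$, we have $c_2\ge N/(16r^{C_1+3})\ge1$. For $b\le N/\Lambda$ and large $C_0$, this gives
$$10^4\,bM\le c_2\le N.\tag{7}$$
By (4), a user sends at most
$$MP+43\lambda r^{C_1}P+MP/r^2\le(1+1/\lambda)MP$$
messages over both levels. Set $\ell=\lfloor(1+1/\lambda)MP\rfloor$. As $MP\le dr^{O(1)}$, we have $\ell\le d\Lambda$ for large $C$. By (3), the message alphabet has size $(Nd\lambda)^{O(1)}$.

Some attribute has a nonce collision with probability at most $d\binom N2/(dN^4)\le N^{-2}$.

*(a)* For fixed items, apply Theorem 7 to the two levels. The transcript is within $2^{-\lambda}$ of a law determined by the number of users and the tables. These are functions of the $d$ multisets $\{o_{ij}\}_i$. The nonces are independent and uniform, so the joint law of these multisets depends only on $h_1,\dots,h_d$.

*(b)* Fix an attribute $j$, and let $\Gamma$ be the symmetric difference of its item sets in the two executions. Then $\|h_j-h'_j\|_1\le|\Gamma|\le2N\le c_1$.

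By Lemma 9, some coarse function isolates at least $(1-2/\lambda)|\Gamma|$ items of $\Gamma$. Each of them makes one entry of the corresponding tables differ by $\pm1$. The coarse arrays differ in at most $b\ell$ cells, so Theorem 8(a) and (7) give
$$|\Gamma|\le\frac{b\ell}{(1-2/\lambda)(1-1/\lambda)^2P}\le3bM\le c_2.$$

Hence $\Gamma$ is also within the capacity of the fine level. In one of the $M$ fine copies, the arrays differ in at most $b\ell/M$ cells. The same argument in that copy gives
$$|\Gamma|\le\frac{(1+1/\lambda)\,b}{(1-2/\lambda)(1-1/\lambda)^2}\le(1+6/\lambda)\,b.$$

*(c)* By Theorem 8(b), each coarse table estimate has at most $128b\ell/P\le256bM$ wrong entries. The empty set is within distance $N$ of the true item set. By (7), Lemma 10 applies with one copy and capacity $5N$. It returns a set with at most $768bM$ errors.

The fine estimates have, on average over the copies, at most $128b\ell/(MP)\le130b$ wrong entries per table. By (7), Lemma 10 applies again with capacity $c_2$, and leaves at most $390b$ errors. Discarding the nonces does not increase the $\ell_1$ error.

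The matrices have at most $rq$ rows. REBUILD takes at most as many steps as there are estimated entries, and each step scans $\mathcal O$. The running time is therefore polynomial. □

### A.7 Proof of Theorem 6

*Privacy.* Put $\epsilon_0=\epsilon/\sqrt{8d\ln(4/\delta)}$ and $\delta_0=\delta/(4d)$. Since $\ln(2/\delta_0)=O(L)$, a large $C_2$ makes Theorem 1 apply to each attribute whenever at least $N/2$ users are honest.

By Theorem 2 with $\delta'=\delta/4$, the $d$ perturbed histograms are jointly $(\epsilon,\delta/2)$-DP. By Theorem 5(a), the honest transcript is within $2^{-\lambda}$ of a post-processing of these histograms. It is therefore $(\epsilon,\ \delta/2+(1+e^\epsilon)2^{-\lambda})$-DP, and the second parameter is at most $\delta$.

*Utility.* Let $\bar y_j$ be the fraction of honest users whose perturbed $j$-th bit is $1$. Its mean is $(1-\gamma)f_j+\gamma/2$, and each perturbed bit has variance at most $\gamma$. Bernstein's inequality gives
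$$\mathbb E\max_j|\bar y_j-\mathbb E\bar y_j|=O\Big(\frac{\sqrt{N\gamma\ln(2d)}+\ln(2d)}{N}\Big)=O\Big(\frac{\sqrt d\,L^{3/2}}{\epsilon N}\Big).$$
Irregular executions add at most $N^{-2}$ to the error. Assume now that the honest execution is regular.

For the efficient analyzer, Theorem 5(c) with $b=t$ gives $|y_j-\bar y_j|\le401t/N$.

For the sharp analyzer, the honest execution is among those enumerated. Any two enumerated executions have transcripts at distance at most $2t\ell$. Both have $N-t$ users, so Theorem 5(b) gives
$$2\,|h_j(1)-h'_j(1)|=\|h_j-h'_j\|_1\le(1+6/\lambda)\,2t.$$
The midpoint therefore satisfies
$$|y_j-\bar y_j|\le(1+6/\lambda)\,\frac{t}{2(N-t)}.$$

In both cases, debiasing divides the errors by $1-\gamma\ge1/2$, and clipping does not increase them. This proves (2) and the bound for the efficient analyzer. □
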